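# Answer Set Programming via Mixed Integer Programming without Auxiliary Integer Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-disjunctive logic programs can be translated into mixed integer programs of linear size, but the known translations of this size express positive recursion with auxiliary integer variables. We show that these variables are unnecessary. Take a ground normal program, or a weight constraint program with nonnegative integer weights, and any set $S$ of atoms meeting all cycles through negation. We give a linear-size translation that captures the answer sets and whose only integer variables are the atoms of $S$. The count $|S|$ is optimal in the worst case, and for normal programs all coefficients can be made $\pm1$. A variant with one exponentially large coefficient per atom characterizes the well-founded model of a program without integrity constraints. The translations assume exact arithmetic, because they reject unfounded loops by an exponentially small margin. We prove that, for some normal programs of size $m$, no polynomial-size linear relaxation has a margin better than $2^{-m^{\Omega(1)}}$.

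## Introduction

In answer set programming (ASP), a search problem is written as a logic program whose answer sets are its solutions. One way to compute them is to translate the program into mixed integer programming (MIP). Liu, Janhunen, and Niemelä (2012) showed that linearly many variables and constraints suffice for normal programs, for weight constraint programs, and for their language ASP(LC), which allows linear constraints in rule bodies.

Size is only one measure of a MIP formulation. The integer variables determine what a solver may have to branch on, and the linear relaxation determines what it can infer without branching. The translation of Liu et al. has a binary variable for every atom, every rule, and every dependency on a positive cycle. If the auxiliary variables are made continuous, it accepts sets that are not answer sets (Example 1).

Later translations make the auxiliary values unique (Janhunen 2023; Eiter et al. 2025) or tighten the relaxation (Rankooh and Janhunen 2024), but they still order derivations by means of auxiliary integer variables. Unrolling the fixpoint computation avoids such variables, at quadratic size. To our knowledge, no linear-size translation without them was known.

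We prove the following for ground programs with nonnegative integer weights.

1. For any set $S$ of atoms meeting all cycles through negation, there is a linear-size translation whose integer variables are just the atoms of $S$ (Theorems 1 and 2). Thus a program of size $m$ with $k$ negated atoms needs at most $k$ integer variables instead of $\Theta(m)$, and a stratified program needs none. The count $|S|$ is optimal in the worst case (Proposition 1).
2. If one large coefficient per atom is allowed, linearly many constraints over continuous variables falsify all unfounded sets. In the absence of integrity constraints, they fix exactly the atoms decided by the well-founded model (Theorem 3).
3. For normal programs, the relaxations of both translations enforce the loop formulas with margin $2^{-O(m)}$. In the worst case, no relaxation with $s$ constraints has a margin above $s\cdot2^{-m^{1/85}}$, whatever its auxiliary variables and coefficients (Theorem 4).

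After the preliminaries, we treat normal programs, weight constraint programs, optimization statements, and ASP(LC), in that order. We then study linear relaxations and prove the lower bound. Related work and open questions come last.

## Preliminaries

### Normal Logic Programs

A *normal logic program* (NLP) is a finite set of ground rules

$$a\leftarrow b_1,\dots,b_i,\ \mathrm{not}\,c_1,\dots,\mathrm{not}\,c_j.\tag{1}$$

For such a rule $r$, we write $H(r)$ for its head, $B(r)$ for its set of body literals, and $B^+(r)$ and $B^-(r)$ for the atoms occurring positively and negatively in the body. A rule without a head is an *integrity constraint*. The atoms of a program $P$ form $\mathrm{At}(P)$, and the rules with head $a$ form $\mathrm{Def}(a)$. The *size* $\|P\|$ counts rules and atom occurrences.

### Weight Constraint Programs

In a *weight constraint program* (WCP), the rules have the form

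$$a\leftarrow l\,[\ell_1=w_{\ell_1},\dots,\ell_k=w_{\ell_k}],\tag{2}$$

where the head is again optional. The $\ell_i$ are distinct literals, the weights are nonnegative integers, and $l$ is an integer. The total weight of the body of $r$ is $w(r)$. A normal rule is the case of unit weights with $l=|B(r)|$.

**Definition 1.** *Let $X,Y\subseteq\mathrm{At}(P)$. A rule* fires at *$(X,Y)$ if its body literals $b$ with $b\in X$ and $\mathrm{not}\,c$ with $c\notin Y$ have total weight at least $l$. Let $\Gamma(Y)$ be the least set $X$ containing the heads of all rules that fire at $(X,Y)$. A set $M$ is an* answer set, *written $M\in AS(P)$, if $M=\Gamma(M)$ and no integrity constraint fires at $(M,M)$.*

The set $\Gamma(Y)$ is the least model of the reduct with respect to $Y$, so this is the usual semantics (Gelfond and Lifschitz 1988; Simons, Niemelä, and Soininen 2002). Firing is monotone in $X$ and antimonotone in $Y$. Hence $\Gamma$ is antimonotone.

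Let $T^*$ be the least fixpoint of $\Gamma^2$, and let $N^*=\Gamma(T^*)$. Then $T^*=\Gamma(N^*)$ and $T^*\subseteq N^*$. The *well-founded model* makes the atoms in $T^*$ true and those outside $N^*$ false (Van Gelder 1993). We use this definition for WCPs too.

### Components and Loops

The *dependency graph* has a positive edge from $H(r)$ to each atom of $B^+(r)$ and a negative edge from $H(r)$ to each atom of $B^-(r)$. Integrity constraints contribute no edges.

A *cutset* is a set $S$ of atoms meeting every directed cycle that contains a negative edge. It need not meet the positive cycles. The negated atoms always form a cutset, and $\emptyset$ is a cutset exactly when $P$ is stratified. Given $S$, a *component* is a strongly connected component of the graph with $S$ deleted. No component contains a negative edge.

A *loop* of an NLP is a nonempty set $U$ of atoms in which each atom reaches each atom by a nonempty positive path within $U$. For any set $U$ of atoms, let

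$$\mathrm{ES}(U)=\{r\in P\mid H(r)\in U,\ B^+(r)\cap U=\emptyset\}.$$

### Mixed Integer Programs

A MIP program consists of linear equations and non-strict inequalities over real variables, some of which must be integers. A *solution* is a valuation $\nu$ meeting all these requirements. Objective functions are added later.

Each atom also serves as a variable in $[0,1]$, and $\mathrm{not}\,c$ stands for the expression $1-c$. We put

$$T_\nu=\{a\in\mathrm{At}(P)\mid\nu(a)=1\},\qquad N_\nu=\{a\in\mathrm{At}(P)\mid\nu(a)>0\}.$$

Following Van Gelder, Ross, and Schlipf (1991), we call $U$ *unfounded for* $\nu$ if no rule with head in $U$ fires at $(N_\nu\setminus U,T_\nu)$. By the definition of $\Gamma$, the set $\mathrm{At}(P)\setminus\Gamma(T_\nu)$ is always unfounded for $\nu$.

## Translating Normal Programs

A level ranking requires that *some* rule for a true atom has a positive body of lower rank. Choosing that rule is what calls for integer variables. We give each atom a *potential* instead, and let it collect potential from all its rules at once. Enough is lost at each step that no loop can sustain itself.

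Let $P$ be an NLP with cutset $S$. The translation $\tau^{\mathrm N}_S(P)$ is built as follows.

1. For each atom $a$, include $0\le a\le1$. The variable $a$ is an integer variable if $a\in S$. All other variables are continuous.

2. For each rule $r$, include
$$0\le bd^r\le1,\qquad bd^r\le\ell\quad(\ell\in B(r)),\qquad 1-bd^r\le\sum_{\ell\in B(r)}(1-\ell).\tag{3}$$

3. For each integrity constraint $r$, include $bd^r=0$. For each atom $a$, include
$$bd^r\le a\quad(r\in\mathrm{Def}(a)),\qquad a\le\sum_{r\in\mathrm{Def}(a)}bd^r.\tag{4}$$
The constraints so far express the completion of $P$. Without the integrality requirements, we denote them by $\mathrm{Comp}(P)$.

4. Put $d_a=1+|\mathrm{Def}(a)|$ and $D_C=\prod_{a\in C}d_a$. For $C=\mathrm{At}(P)$ and for each component $C$, include the system $\mathrm{Pot}(C)$. It contains, for each $a\in C$ and $r\in\mathrm{Def}(a)$,
$$0\le f^C_r\le bd^r,\qquad f^C_r\le x^C_b\quad(b\in B^+(r)\cap C),\tag{5}$$
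$$0\le x^C_a\le a,\qquad d_a\,x^C_a\le\sum_{r\in\mathrm{Def}(a)}f^C_r.\tag{6}$$
Here $x^C_a$ is the potential of $a$, and $f^C_r$ is the contribution of $r$. We omit the index $C$ when $C=\mathrm{At}(P)$.

5. For each such $C=\{a_1,\dots,a_k\}$ and each of the two expressions $E=1$ and $E=\sum_{a\in C}a$, introduce new variables with
$$e_0=E,\qquad d_{a_i}e_i=e_{i-1}\quad(1\le i\le k).\tag{7}$$
Write $\langle E\rangle_C$ for $e_k$. Its value is $E/D_C$, although $D_C$ does not occur as a coefficient.

6. For each atom $a$, include
$$x_a\ge a-1+\langle1\rangle.\tag{8}$$
Thus an atom of value 1 must have positive potential.

7. For each component $C$, include
$$v_a\le x^C_a,\quad v_a\le\langle1\rangle_C\quad(a\in C),\qquad\sum_{a\in C}v_a\ge\Big\langle\sum_{a\in C}a\Big\rangle_C.\tag{9}$$
These constraints bound the sum of the atom values in $C$ by the number of atoms with positive potential. This will exclude fractional values. Dividing each atom by $D_C$ separately would take quadratic space, so only their sum is divided.

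**Example 1.** Let $P$ consist of the six rules $p\leftarrow p'$ for distinct $p,p'\in\{a,b,c\}$, together with

$$a\leftarrow g.\qquad g\leftarrow\mathrm{not}\,h.\qquad h\leftarrow\mathrm{not}\,g.$$

Its answer sets are $\{a,b,c,g\}$ and $\{h\}$. Take $S=\{g\}$ and consider the component $C=\{a,b,c\}$. If $g=0$, then (3), (5), and (6) give

$$4x^C_a\le x^C_b+x^C_c,\qquad3x^C_b\le x^C_a+x^C_c,\qquad3x^C_c\le x^C_a+x^C_b.$$

Summing shows that these potentials vanish, and (9) forces $a=b=c=0$. If $g=1$, the completion forces $a=b=c=1$, and the potentials $1/4,1/12,1/36$ are feasible.

For comparison, make the auxiliary variables of Liu et al. (2012) continuous. In their notation, use equal ranks and give every $s^r$ and $gt_{pp'}$ the value $1/2$. Each atom of $C$ receives total support 1, and each ranking constraint reads $-3/2\ge-2$. The set $\{a,b,c,h\}$ is then accepted, although it is not an answer set. □

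Correctness rests on three lemmas, none of which assumes integrality.

**Lemma 1.** *Let $\nu$ solve $\mathrm{Comp}(P)$. Every rule that fires at $(T_\nu,N_\nu)$ has a head, and this head is in $T_\nu$. In particular, $\Gamma(N_\nu)\subseteq T_\nu$.*

*Proof.* All body literals of such a rule $r$ have value 1, so $\nu(bd^r)=1$ by (3). Now apply item 3. □

**Lemma 2.** *Let $\nu$ solve $\mathrm{Comp}(P)\cup\mathrm{Pot}(C)$, and let $a\in U\subseteq C$.*

*(i) We have $\nu(x^C_a)\le\sum_{r\in\mathrm{ES}(U)}\nu(bd^r)$.*

*(ii) If $U$ is unfounded for $\nu$, then $\nu(x^C_a)=0$.*

*Proof.* We may assume that $\xi=\nu(x^C_a)$ is the largest potential in $U$. A rule $r\in\mathrm{Def}(a)\setminus\mathrm{ES}(U)$ has a positive body atom in $U$, so $\nu(f^C_r)\le\xi$. For the other rules of $\mathrm{Def}(a)$, use $f^C_r\le bd^r$. Then (6) gives

$$(1+|\mathrm{Def}(a)|)\,\xi\le|\mathrm{Def}(a)|\,\xi+\sum_{r\in\mathrm{ES}(U)}\nu(bd^r),$$

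which proves (i). If $U$ is unfounded, every rule of $\mathrm{ES}(U)$ has a literal of value 0, and the sum vanishes by (3). □

**Lemma 3.** *Suppose that $T\subseteq N$, $T=\Gamma(N)$, $N=\Gamma(T)$, and no integrity constraint fires at $(N,T)$. Let $\theta=1$ if $T=N$, and $\theta=1/2$ otherwise. Assign 1 to the atoms in $T$, $1/2$ to those in $N\setminus T$, and 0 to the rest. This valuation extends to a solution of $\mathrm{Comp}(P)$ which, for every $C$, extends further to a solution of $\mathrm{Pot}(C)$ with $x^C_a\ge\theta/D_C$ for all $a\in N\cap C$.*

*Proof.* Set $bd^r=1$ if $r$ fires at $(T,N)$, set $bd^r=0$ if $r$ does not fire at $(N,T)$, and set $bd^r=1/2$ otherwise. This is the minimum value of a body literal, or 1 for an empty body, so (3) holds. Integrity constraints get the value 0. The heads of the rules firing at $(T,N)$ form $T$, and the heads of those firing at $(N,T)$ form $N$. Thus each atom has the maximum value of its defining bodies, or 0 if it has none. This gives (4).

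List $N=\Gamma(T)$ in order of derivation, so that each atom is the head of a rule firing at $(X,T)$, where $X$ is the set of earlier atoms. Let $a_1,\dots,a_k$ be the subsequence lying in $C$, and let $r_1,\dots,r_k$ be the corresponding rules. Put

$$\theta_0=\theta,\qquad\theta_i=\theta_{i-1}/d_{a_i},\qquad x^C_{a_i}=\theta_i,\qquad f^C_{r_i}=\theta_{i-1},$$

and set the other variables of $\mathrm{Pot}(C)$ to 0. Both $a_i$ and $bd^{r_i}$ have value at least $\theta$. Each atom of $B^+(r_i)\cap C$ precedes $a_i$, so its potential is at least $\theta_{i-1}$. Hence (5) and (6) hold, and $\theta_i\ge\theta/D_C$. □

**Theorem 1.** *Let $P$ be a normal program and $S$ a cutset of $P$.*

*(i) Every solution $\nu$ of $\tau^{\mathrm N}_S(P)$ gives all atoms values in $\{0,1\}$, and $T_\nu\in AS(P)$. Moreover, $T_\nu$ is determined by the values on $S$.*

*(ii) For every $M\in AS(P)$, there is a solution $\nu$ with $T_\nu=M$.*

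*(iii) The translation has $O(\|P\|)$ variables, constraints, and nonzero coefficients, and is constructed from $P$ and $S$ in linear time. Its only integer variables are the atoms of $S$. Within the same bounds, all nonzero coefficients can be made $\pm1$.*

*Proof.* (i) Order the components so that an edge leaving a component leads to $S$ or to an earlier component. Consider a component $C$. Assume inductively that $\nu$ is 0/1-valued on $S$ and on the earlier components, and let $J$ be the set of those atoms that have value 1. Let $X$ be the least subset of $C$ containing every head in $C$ of a rule that fires at $(J\cup X,J)$. We show that $\nu$ is the indicator function of $X$ on $C$.

A rule with head in $C$ has no negated atom from $C$, and its body atoms outside $C$ are already 0/1-valued. So if it fires at $(J\cup X',J)$ for some $X'\subseteq T_\nu\cap C$, then it fires at $(T_\nu,N_\nu)$. Lemma 1 and induction on the derivation of $X$ give $X\subseteq T_\nu$.

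Let $U=C\setminus X$. A rule with head in $U$ that fires at $(N_\nu\setminus U,T_\nu)$ would also fire at $(J\cup X,J)$, contrary to the definition of $X$. So $U$ is unfounded, and $x^C$ vanishes on $U$ by Lemma 2(ii). Now (9) gives

$$|X|+\sum_{a\in U}\nu(a)=\sum_{a\in C}\nu(a)\le D_C\sum_{a\in C}\nu(v_a)\le|X|.$$

Thus $\nu$ vanishes on $U$, completing the induction. Since $X$ depends only on $J$, all atom values are determined by those on $S$.

Put $M=T_\nu=N_\nu$. By Lemma 1, $\Gamma(M)\subseteq M$ and no integrity constraint fires at $(M,M)$. The set $\mathrm{At}(P)\setminus\Gamma(M)$ is unfounded, so each of its atoms has $\nu(x_a)=0$. Then (8) gives $\nu(a)\le1-1/D<1$. Hence $M\subseteq\Gamma(M)$.

(ii) Apply Lemma 3 with $T=N=M$, and evaluate the chains (7). For $a$ in a component $C$, set $v_a=1/D_C$ if $a\in M$ and $v_a=0$ otherwise. Then (8) and (9) hold.

(iii) The components are disjoint and can be found in linear time. Each atom and each rule therefore contributes to at most two systems $\mathrm{Pot}(C)$, and each atom to at most four chains. The only coefficients of absolute value above 1 are the $d_a$. Each is used a bounded number of times, and $\sum_ad_a=O(\|P\|)$. A term $d_a\,y$ can thus be replaced by a sum of $d_a$ new variables, each constrained to equal $y$. □

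The parity argument of Lubin, Vielma, and Zadik (2022) shows that the number of integer variables cannot be lowered in general, at any size.

**Proposition 1.** *If a MIP program keeps all atoms in $[0,1]$ and the sets $T_\nu$ of its solutions are exactly the answer sets of $P$, then it has at least $\log_2|AS(P)|$ integer variables. In particular, for every $k$, some program with a cutset of size $k$ requires $k$ integer variables.*

*Proof.* With fewer integer variables, two solutions representing different answer sets $M$ and $M'$ agree modulo 2 on all of them. Their midpoint is a solution, so $M\cap M'$ is an answer set. This is impossible, since the fixpoints of an antimonotone operator form an antichain. For the last claim, take the rules $a_i\leftarrow\mathrm{not}\,b_i$ and $b_i\leftarrow\mathrm{not}\,a_i$ for $1\le i\le k$. They have $2^k$ answer sets and the cutset $\{a_1,\dots,a_k\}$. □

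## Translating Weight Constraint Programs

A weighted body should pass on potential only if enough of its literals have some, however small the amounts are. A weighted sum of potentials cannot express this, because one large term could make up for several missing ones. We therefore cap every term at the amount passed on.

For a rule $r$, an integer $k$, and linear expressions $f$ and $t=(t_\ell)_{\ell\in B(r)}$, let $\mathrm{Thr}_r(f,k,t)$ be the following system, with new continuous variables $u_\ell$:

$$0\le f\le1,\qquad0\le u_\ell\le f,\quad u_\ell\le t_\ell\quad(\ell\in B(r)),\qquad\sum_{\ell\in B(r)}w_\ell u_\ell\ge kf.\tag{10}$$

**Lemma 4.** *Fix nonnegative values $t_\ell$.*

*(i) If the literals outside $Z\subseteq B(r)$ have total weight less than $k$, then (10) implies $f\le\sum_{\ell\in Z}w_\ell t_\ell$.*

*(ii) The system is solvable with $f=0$. It is solvable with $f=\eta\in(0,1]$ if the literals with $t_\ell\ge\eta$ have total weight at least $k$.*

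*Proof.* For (i), use $u_\ell\le f$ outside $Z$ and $u_\ell\le t_\ell$ on $Z$. This gives $kf\le(k-1)f+\sum_{\ell\in Z}w_\ell t_\ell$. For (ii), put $u_\ell=f$ if $t_\ell\ge f$, and $u_\ell=0$ otherwise. □

For a WCP $P$ with cutset $S$, the translation $\tau^{\mathrm W}_S(P)$ differs from the previous one in three places. We keep the names $\mathrm{Comp}(P)$ and $\mathrm{Pot}(C)$ for the modified systems.

1. For a rule $r$ with bound $l$, replace (3) by
$$\mathrm{Thr}_r\big(bd^r,\ l,\ (\ell)_\ell\big)\quad\text{and}\quad\mathrm{Thr}_r\big(1-bd^r,\ w(r)-l+1,\ (1-\ell)_\ell\big).\tag{11}$$
The second system describes the negation of the body.

2. Replace (5) by $\mathrm{Thr}_r(f^C_r,l,t)$, where $t_\ell=x^C_b$ if $\ell$ is an atom $b\in C$, and $t_\ell=\ell$ otherwise.

3. Put $d_a=1+\sum_{r\in\mathrm{Def}(a)}w(r)$.

**Theorem 2.** *Let $P$ be a WCP with nonnegative integer weights and $S$ a cutset of $P$. Then Theorem 1(i) and (ii) hold for $\tau^{\mathrm W}_S(P)$. The translation has $O(\|P\|)$ variables, constraints, and nonzero coefficients, and its only integer variables are the atoms of $S$. Its coefficients are integers of magnitude at most one plus the sum of the magnitudes of all weights and bounds in $P$.*

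*Proof.* Each system (10) has $O(1+|B(r)|)$ nonzero coefficients, and each rule gives rise to at most four such systems. The size bounds follow as before, and the coefficient bound holds by inspection. The proof of Theorem 1(i) and (ii) used (3) and (5) only through Lemmas 1, 2(ii), and 3. We verify these for the modified systems.

*Lemma 1.* Let $r$ fire at $(T_\nu,N_\nu)$, and let $Z$ consist of its literals of value 1. The remaining literals weigh at most $w(r)-l$. Lemma 4(i), applied to the second system of (11), gives $1-\nu(bd^r)\le0$.

*Lemma 2(ii).* Let $a$ have the largest potential $\xi$ in the unfounded set $U\subseteq C$. For $r\in\mathrm{Def}(a)$, let $Z$ consist of its literals of value 0 and its positive literals in $U$. The remaining literals weigh less than $l$. A literal of value 0 has $t_\ell=0$, since $0\le x^C_b\le b$. Thus $t_\ell\le\xi$ on $Z$, and Lemma 4(i) gives $\nu(f^C_r)\le w(r)\xi$. Now (6) gives $d_a\xi\le(d_a-1)\xi$, so $\xi=0$.

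*Lemma 3.* Use the same values of $bd^r$, $x^C_a$, and $f^C_r$. If $bd^r>0$, the literals of value at least $bd^r$ weigh at least $l$. If $bd^r<1$, the literals of value greater than $bd^r$ weigh less than $l$, so those with $1-\ell\ge1-bd^r$ weigh at least $w(r)-l+1$. Lemma 4(ii) therefore solves (11). The literals that make $r_i$ fire in the derivation all have $t_\ell\ge\theta_{i-1}$, and the other rules have $f^C_r=0$. So Lemma 4(ii) also solves the systems replacing (5). The checks of (4) and (6) are unchanged. □

## Translating Optimization Statements and ASP(LC) Programs

Every literal has its truth value in every solution. A statement minimizing or maximizing a weighted sum of literals can therefore be used directly as the objective function, with no further integer variables.

An ASP(LC) program (Liu et al. 2012) is a normal program whose bodies may also contain linear constraints, called *theory atoms*. Let $\Theta$ be a set of its theory atoms. The pair $\langle M,\Theta\rangle$ is an answer set if two conditions hold:

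- some valuation satisfies exactly the theory atoms in $\Theta$;
- $M$ is an answer set of the NLP obtained by evaluating the theory atoms according to $\Theta$.

Form $P'$ by replacing each theory atom $t$ with a new atom $n_t$ and adding $n_t\leftarrow\mathrm{not}\,n'_t$ and $n'_t\leftarrow\mathrm{not}\,n_t$. If $S$ is a cutset of $P$, ignoring theory atoms, then adding all $n_t$ to $S$ gives a cutset $S'$ of $P'$. Extend $\tau^{\mathrm N}_{S'}(P')$ by the indicator constraints $n_t=1\to t$ and $n_t=0\to\neg t$. As in Liu et al., these are taken as primitives and may involve strict inequalities.

**Corollary 1.** *The pairs $\langle T_\nu\cap\mathrm{At}(P),\{t\mid\nu\models t\}\rangle$ obtained from solutions are exactly the answer sets of $P$. The translation has linear size. Apart from the integer variables inside theory atoms, it has one binary variable per element of $S$ and per theory atom.*

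*Proof.* The answer sets of $P'$ are the sets $M\cup\{n_t\mid t\in\Theta\}\cup\{n'_t\mid t\notin\Theta\}$ for which the second condition holds. Theorem 1 captures these sets. The variables of theory atoms occur only in the indicator constraints, which express the first condition. □

## Linear Relaxations

The *linear relaxation* of a MIP program drops its integrality requirements. In the relaxations of our translations, Lemma 2(ii) and (8) prevent an unfounded atom from having value 1. One large coefficient per atom forces the value 0.

For an NLP or a WCP $P$, let $\tau^+(P)$ consist of $\mathrm{Comp}(P)$, $\mathrm{Pot}(\mathrm{At}(P))$, and

$$a\le2D\cdot x_a\qquad(a\in\mathrm{At}(P)).\tag{12}$$

All variables are continuous. There are $O(\|P\|)$ variables, constraints, and nonzero coefficients, but the total bit length of (12) can be quadratic. By Lemma 3, every answer set extends to a solution.

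**Theorem 3.** *Let $P$ be an NLP or a WCP with nonnegative integer weights.*

*(i) Every solution $\nu$ of $\tau^+(P)$ vanishes on each set that is unfounded for $\nu$, and satisfies $T^*\subseteq T_\nu$ and $N_\nu\subseteq N^*$.*

*(ii) If $P$ has no integrity constraints, then an atom is true (false) in the well-founded model iff it has value 1 (value 0) in all solutions of $\tau^+(P)$.*

*Proof.* The first claim follows from Lemma 2(ii) and (12). In particular, $N_\nu\subseteq\Gamma(T_\nu)$. Antimonotonicity and Lemma 1 give $\Gamma^2(T_\nu)\subseteq\Gamma(N_\nu)\subseteq T_\nu$. Hence $T^*\subseteq T_\nu$, and then $N_\nu\subseteq\Gamma(T_\nu)\subseteq N^*$.

For (ii), it remains to find a solution in which all undefined atoms are fractional. Lemma 3 for $(T^*,N^*)$ provides one, since its potentials are at least $1/(2D)$ on $N^*$ and thus satisfy (12). □

Part (i) concerns each individual solution. Unfounded sets are therefore still falsified after any atoms have been fixed by branching.

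For normal programs, we can also measure how firmly unfounded loops are rejected. The loop formulas of Lin and Zhao (2004) say that a loop $U$ containing a true atom needs a rule of $\mathrm{ES}(U)$ with a true body.

**Definition 2.** *A* relaxation *of an NLP $P$ is any system of linear constraints over the atoms and further real variables, including the bounds $0\le a\le1$, such that every answer set extends to a solution. It has* margin *$\varepsilon>0$ if, for every solution $\nu$ and every loop $U$ meeting $T_\nu$,*

$$\sum_{r\in\mathrm{ES}(U)}\ \min_{\ell\in B(r)}\nu(\ell)\ \ge\ \varepsilon,$$

*where an empty minimum is 1.*

The linear versions of all loop formulas give margin 1. By Example 1, the relaxed translation of Liu et al. need not have any positive margin. For an NLP we have $D\le2^{|P|}$. So Lemma 2(i), (3), and (8) show that the relaxation of $\tau^{\mathrm N}_S(P)$ has margin $2^{-|P|}$. In the same way, $\tau^+(P)$ has margin $2^{-|P|-1}$.

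## A Lower Bound for Relaxations

We now show that no compact relaxation has an inverse polynomial margin in general.

**Theorem 4.** *There are normal programs of arbitrarily large size $m$ such that every relaxation with $s$ constraints and margin $\varepsilon$ satisfies $s/\varepsilon\ge2^{m^{1/85}}$.*

The exponent has not been optimized. The proof uses *pseudo-expectations of degree $n$*. These are linear functionals $\tilde{\mathbb E}$ on the real functions on $\{0,1\}^V$ such that $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}h\ge0$ whenever $h$ is nonnegative and depends on at most $n$ coordinates.

We first construct a contradictory set of positive rules that a pseudo-expectation almost satisfies. We then transfer this property to arbitrary systems of linear constraints. We write $[q]=\{1,\dots,q\}$.

### The Base Program

The following construction is an explicit dual form of the staged sink-of-DAG argument of Göös et al. (2022). Interpolation at squares is the device of Špalek (2008).

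**Lemma 5.** *For each $n\ge3$, there are a set $V$ of $\Theta(n^6)$ atoms, an atom $v_0\in V$, and a negation-free program $Q$ with the following properties.*

*(i) $Q$ has one rule per atom, each with at most two body atoms, and its least model is $V$.*

*(ii) Let $\mathrm{viol}(z)$ count the rules of $Q\cup\{\leftarrow v_0\}$ violated by $z\in\{0,1\}^V$. Some pseudo-expectation of degree $n$ has $\tilde{\mathbb E}\,\mathrm{viol}\le2^{1-n}$.*

*Proof.* **The program.** Let $W=18n^2$. Take a root node followed by $n$ *stages*, each consisting of $n+1$ rows of $W$ nodes. For a node $u$, let $u_j$ be the node in column $j$ of the next row. For every $u$ and $j\in[W]$, introduce an atom $c_{u,j}$ with the rule

$$c_{u,j}\leftarrow c_{u,j+1},\ c_{u_j,1}.$$

Body atoms that do not exist are omitted. Let $v_0=c_{\mathrm{root},1}$. Induction from the last row, with $j$ decreasing within each node, proves (i).

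Give each node a *state* in $\{0,\dots,W\}$. A node in state 0 is *idle*. A node $u$ in state $j>0$ is *active* and points to $u_j$. Make $c_{u,j}$ true iff the state of $u$ is less than $j$. The rule for $c_{u,j}$ is then violated exactly when $u$ has state $j$ and $u_j$ is idle or absent. In this case we call $u$ *dangling*. The constraint $\leftarrow v_0$ is violated exactly when the root is idle. We construct a signed measure on the states.

**Interpolation.** Let $K=\{1\}\cup\{16j^2\mid j\in[n]\}\subseteq[W]$. Let $(\lambda_k)_{k\in K}$ be the Lagrange weights for evaluation at 0, so that $\sum_k\lambda_kR(k)=R(0)$ for all polynomials $R$ of degree at most $n$. Then $\sum_k\lambda_k=1$, $\sum_k\lambda_kk=0$, and $\lambda_1>0$. Moreover,

$$|\lambda_{16j^2}|=\frac1{16j^2-1}\prod_{i\in[n]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac1{16j^2-1}\cdot\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le\frac2{15j^2}.$$

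With $\lambda_k^-=\max(0,-\lambda_k)$, it follows that

$$\gamma:=\sum_k\lambda^-_k\le\frac14,\qquad\sum_k\lambda^-_kk\le\frac{32n}{15}.\tag{13}$$

**One stage.** For $k,e,e'\in[W]$, define a distribution $\rho_k^{e,e'}$ on the states of a stage. Choose independent uniform permutations $\pi_1,\dots,\pi_{n+1}$ of $[W]$, conditioned on $\pi_1(1)=e$. *Token* $i$ occupies column $\pi_h(i)$ in row $h$. The nodes of the tokens $1,\dots,k$ are active, and all others are idle. An active node points to the next node of its token, except in the last row, where it has state $e'$. In particular, the *entry node*, in column $e$ of the first row, is active.

A *pattern* is an event prescribing the states of at most $n$ nodes. We claim that if a pattern $t$ on the stage requires an active node in the last row, then

$$\sum_k\lambda_k\,\rho_k^{e,e'}(t)=0.\tag{14}$$

Some row $h\le n$ is not mentioned by $t$. Split $t$ into the part $t'$ before this row and the part $t''$ after it. These are independent, as they depend on $\pi_1,\dots,\pi_h$ and on $\pi_{h+1},\dots,\pi_{n+1}$, respectively.

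By symmetry, the probability of $t''$ is unchanged if the active tokens form a uniform $k$-subset of $[W]$. For fixed permutations, $t''$ is either impossible or says that $i$ given tokens are active and $j$ others are not. Here $i\ge1$, and $i+j$ is at most the number $|t''|$ of nodes mentioned. In falling factorials, this event has probability

$$k^{\underline i}\,(W-k)^{\underline j}\,/\,W^{\underline{i+j}}.$$

So the probability of $t''$ is a polynomial in $k$ of degree at most $|t''|$ that vanishes at 0. For $t'$, take token 1 together with a uniform $(k-1)$-subset of the other tokens. The same calculation gives a polynomial of degree at most $|t'|$. The product has degree at most $n$ and vanishes at 0, which proves (14).

**All stages.** Define signed measures $\mu_i^e$ on the states of stages $i,\dots,n$. Put $\mu_n^e=\rho_1^{e,1}$, and for $i<n$ put

$$\mu_i^e=\mathbb E_{e'}\Big[\sum_k\lambda_k\,\rho_k^{e,e'}\otimes\delta\ +\ 2\sum_k\lambda_k^-\,\rho_k^{e,e'}\otimes\mu_{i+1}^{e'}\Big].\tag{15}$$

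Here $e'$ is uniform in $[W]$, and $\delta$ is the point mass making all later nodes idle. We prove four statements by downward induction on $i$.

(a) The total mass $Z_i$ of $\mu_i^e$ is independent of $e$ and lies in $[1,2]$.

(b) Every node $u$ of these stages has $\mathbb E_e\,\mu_i^e(u\text{ is active})\le1/(2n)$.

(c) Every pattern has nonnegative measure under $\mu_i^e$. Hence every nonnegative function of at most $n$ states has a nonnegative integral.

(d) The number of dangling nodes has integral $(2\gamma)^{n-i}$ under $\mu_i^e$.

All four are immediate for $i=n$. Let $i<n$. Statement (a) follows from $Z_i=1+2\gamma Z_{i+1}$.

For (b), a node of stage $i$ is active with probability $k/W$ under $\mathbb E_e\,\rho_k^{e,e'}$. Since $\sum_k\lambda_kk=0$, the quantity in (b) equals $2Z_{i+1}\sum_k\lambda_k^-k/W$. By (13), this is at most $9n/W=1/(2n)$. For a later node, the corresponding quantity for $i+1$ is multiplied by $2\gamma\le1$.

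For (c), split a pattern into its part $t_1$ on stage $i$ and its part $t_2$ on the later stages. The second sum in (15) contributes a nonnegative amount, by induction. The first sum contributes 0 if $t_2$ requires an active node. By (14), it also contributes 0 if $t_1$ requires an active node in the last row of the stage. In the remaining case, $\rho_k^{e,e'}(t_1)$ does not depend on $e'$, and the pattern has measure

$$\sum_k\rho_k^{e,1}(t_1)\,\Big(\lambda_k+2\lambda_k^-\,\mathbb E_{e'}\,\mu_{i+1}^{e'}(t_2)\Big).\tag{16}$$

Now $t_2$ only requires some nodes to be idle. The function $\mathbf 1[t_2]-1+\sum_u\mathbf 1[u\text{ is active}]$, with $u$ ranging over those nodes, is nonnegative and depends on at most $n$ states. So (a)–(c) for $i+1$ give $\mathbb E_{e'}\,\mu_{i+1}^{e'}(t_2)\ge1-n/(2n)=1/2$. Every term of (16) is therefore nonnegative.

For (d), the $k$-th term of the first sum in (15) has exactly $k$ dangling nodes, and $\sum_k\lambda_kk=0$. In the second sum, no node of stage $i$ dangles, because the next entry node is active. The integral is thus $2\gamma$ times that for $i+1$.

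Finally, give the root state 1 and let $\tilde{\mathbb E}$ be integration against $\mu_1^1/Z_1$. Each atom depends on one state, so this is a pseudo-expectation of degree $n$ by (c). The root is active and does not dangle. Hence $\tilde{\mathbb E}\,\mathrm{viol}=(2\gamma)^{n-1}/Z_1\le2^{1-n}$. □

### Lifting

The next lemma adapts the method of Kothari, Meka, and Raghavendra (2017), using a partition into dense parts as in Göös et al. (2016) and Göös, Pitassi, and Watson (2017). We include a proof because we need an exponentially small error.

We use Bonami's inequality: under the uniform distribution on a Boolean cube, a polynomial $h$ of degree at most $k$ satisfies $\|h\|_p\le(p-1)^{k/2}\|h\|_2$ for $p\ge2$ (O'Donnell 2014, Chapter 9).

Let $q=256|V|^4n^2$. For $\alpha\in[q]^V$ and $y\in\{0,1\}^{V\times[q]}$, write $y_\alpha=(y_{v,\alpha_v})_{v\in V}$.

**Lemma 6.** *For each pseudo-expectation $\tilde{\mathbb E}$ of degree $n\ge3$ on $\{0,1\}^V$, there is a linear functional $\Lambda$ on the functions of $(\alpha,y)$ such that*

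*(i) $\Lambda(h(y_\alpha))=\tilde{\mathbb E}h$ whenever $h$ depends on at most $n$ coordinates;*

*(ii) $\Lambda(F(\alpha)G(y))\ge-2^{1-n}$ for all $F$ and $G$ with values in $[0,1]$.*

*Proof.* Let $\chi_J(z)=(-1)^{\sum_{v\in J}z_v}$. Reset $\tilde{\mathbb E}\chi_J$ to 0 for $|J|>n$. This does not affect functions of at most $n$ coordinates, and now $|\tilde{\mathbb E}\chi_J|\le1$ for all $J$. With $\alpha$ and $y$ uniform, define

$$\Lambda(\Phi)=\mathbb E_\alpha\,\tilde{\mathbb E}\big[z\mapsto\mathbb E_y[\Phi(\alpha,y)\mid y_\alpha=z]\big].$$

Then (i) holds. For (ii), $F$ is an average of indicator functions, so assume that it is the indicator of a set $A$. With $G_\alpha(z)=\mathbb E_y[G(y)\mid y_\alpha=z]$, we must bound $\mathbb E_\alpha[\mathbf 1_A(\alpha)\,\tilde{\mathbb E}G_\alpha]$ from below.

**Partitioning $A$.** Start with $R=A$, and repeat the following while $R$ has density greater than $q^{-n/6}$ in $[q]^V$. Choose a maximal set $I\subseteq V$, possibly empty, such that $\Pr_{\alpha\in R}[\alpha_I=\xi]\ge q^{-|I|/2}$ for some $\xi$. Remove the *part* $A'=\{\alpha\in R\mid\alpha_I=\xi\}$ from $R$.

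The density of $A'$ exceeds $q^{-n/6-|I|/2}$ and is at most $q^{-|I|}$, so $|I|<n/3$. By maximality, for $J\subseteq V\setminus I$, each value of $\alpha_J$ has probability at most $q^{-|J|/2}$ within $A'$.

**The remainder.** There are at most $(|V|+1)^n$ sets $J$ with $|J|\le n$. Cauchy–Schwarz and Parseval therefore give $|\tilde{\mathbb E}G_\alpha|\le(|V|+1)^{n/2}$. Since $q\ge64(|V|+1)^3$, the final set $R$ contributes at least $-2^{-n}$. It remains to show that every part satisfies $\mathbb E_{\alpha\in A'}\tilde{\mathbb E}G_\alpha\ge-2^{-n}$.

**One part.** For $\zeta\in\{0,1\}^I$, let $G^\zeta$ be $G$ with the bits $y_{v,\xi_v}$, $v\in I$, fixed to $\zeta$. Let $\beta_\zeta$ be its mean. Fourier expansion gives

$$\mathbb E_{\alpha\in A'}G_\alpha(z)=\sum_\zeta\mathbf 1[z_I=\zeta]\sum_{J\subseteq V\setminus I}\kappa_{\zeta,J}\,\chi_J(z),$$

where $\kappa_{\zeta,J}=\mathbb E_y[G^\zeta h_J]$ and $h_J(y)=\mathbb E_{\alpha\in A'}\chi_J(y_\alpha)$. In particular, $\kappa_{\zeta,\emptyset}=\beta_\zeta$.

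Distinct values of $\alpha_J$ yield distinct characters of $y$, each of degree $|J|$. Hence $\|h_J\|_2^2\le q^{-|J|/2}$. The inequalities of Hölder and Bonami give

$$|\kappa_{\zeta,J}|\le\beta_\zeta^{1-1/n}\|h_J\|_n\le\beta_\zeta^{1-1/n}\big(\sqrt n\,q^{-1/4}\big)^{|J|}=\beta_\zeta^{1-1/n}(4|V|)^{-|J|}.$$

Thus $\sum_{|J|=k}|\kappa_{\zeta,J}|\le\beta_\zeta^{1-1/n}4^{-k}$.

Let $\omega_\zeta=\tilde{\mathbb E}\,\mathbf 1[z_I=\zeta]$. These numbers are nonnegative and sum to 1. For $|J|\le n-|I|$, nonnegativity gives $|\tilde{\mathbb E}[\mathbf 1[z_I=\zeta]\chi_J]|\le\omega_\zeta$. Also $\beta^{1-1/n}\le2\beta+2^{1-n}$ on $[0,1]$, as one sees by comparing $\beta$ with $2^{-n}$. The terms with $|J|\le n-|I|$ therefore contribute at least

$$\sum_\zeta\omega_\zeta\Big(\beta_\zeta-\tfrac13\beta_\zeta^{1-1/n}\Big)\ge-\tfrac23\,2^{-n}.$$

For larger $J$, we have $|\tilde{\mathbb E}[\mathbf 1[z_I=\zeta]\chi_J]|\le1$, since the function is an average of signed characters. These terms have total magnitude at most

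$$2^{|I|}\sum_{k>n-|I|}4^{-k}=\tfrac13\,2^{3|I|-2n}\le\tfrac13\,2^{-n}.$$

Adding the two bounds completes the proof. □

### Proof of Theorem 4

Take $V$, $v_0$, $Q$, and $\tilde{\mathbb E}$ from Lemma 5. As in the generation problem of Raz and McKenzie (1999), we make $q$ versions $p_{v,i}$ of each atom $v$. We also add an atom $g$. The program $P_n$ has the following rules.

1. For each rule $v\leftarrow v_1,\dots,v_k$ of $Q$ and all $i,i_1,\dots,i_k\in[q]$, it has a *copy* $r$ of the form
$$p_{v,i}\leftarrow p_{v_1,i_1},\dots,p_{v_k,i_k},\ \mathit{on}_r.$$
For each $i\in[q]$, it also has a copy $g\leftarrow p_{v_0,i},\ \mathit{on}_r$ of the constraint $\leftarrow v_0$. Each copy has its own atom $\mathit{on}_r$.
2. For each copy $r$, it has $\mathit{on}_r\leftarrow\mathrm{not}\,\mathit{off}_r$ and $\mathit{off}_r\leftarrow\mathrm{not}\,\mathit{on}_r$.
3. For all $v$ and $i$, it has $p_{v,i}\leftarrow g$ and $g\leftarrow g,\ p_{v,i}$.

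Its size is $m=O(|V|q^3)=O(n^{84})$.

For $\alpha\in[q]^V$, let $M_\alpha$ be the answer set that switches on exactly the copies whose indices all agree with $\alpha$. By Lemma 5(i), it contains every $p_{v,\alpha_v}$ and hence $g$.

For $y\in\{0,1\}^{V\times[q]}$, let $U_y=\{g\}\cup\{p_{v,i}\mid y_{v,i}=0\}$. The rules of item 3 make $U_y$ a loop, and $\mathrm{ES}(U_y)$ contains only copies. A copy switched on by $M_\alpha$ lies in $\mathrm{ES}(U_y)$ exactly when $y_\alpha$ violates the original rule. So the expression $\sum_{r\in\mathrm{ES}(U_y)}\mathit{on}_r$ has value $\mathrm{viol}(y_\alpha)$ at $M_\alpha$.

Consider a relaxation with $s$ constraints and margin $\varepsilon$, and add the equation $g=1$. The resulting polyhedron contains an extension $\nu_\alpha$ of each $M_\alpha$. By Definition 2, the function $\sum_{r\in\mathrm{ES}(U_y)}\mathit{on}_r-\varepsilon$ is nonnegative on it.

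We apply the factorization argument of Yannakakis (1991). By Farkas' lemma, this function agrees on the polyhedron with a nonnegative combination of the constant 1 and the slacks of the inequalities. The multipliers depend only on $y$, and the slacks at $\nu_\alpha$ depend only on $\alpha$. Thus

$$\mathrm{viol}(y_\alpha)-\varepsilon=\sum_{j=0}^sF_j(\alpha)\,G_j(y)$$

with nonnegative $F_j$ and $G_j$. Each term is at most $|V|+1$ everywhere, so it is $|V|+1$ times a product of two functions with values in $[0,1]$.

The function $\mathrm{viol}$ is a sum of functions of at most three coordinates. Applying $\Lambda$ from Lemma 6 therefore gives

$$2^{1-n}-\varepsilon\ \ge\ \tilde{\mathbb E}\,\mathrm{viol}-\varepsilon\ \ge\ -(s+1)(|V|+1)\,2^{1-n}.$$

Since $s\ge1$, we obtain $s/\varepsilon\ge2^{n-1}/(3(|V|+1))$. As $|V|=O(n^6)$ and $m=O(n^{84})$, this exceeds $2^{m^{1/85}}$ for all large $n$. □

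## Related Work

The closest result is that of Liu et al. (2012), which builds on the level rankings of Niemelä (2008). Theorems 1 and 2 and Corollary 1 keep its correspondence with answer sets and its linear size. They restrict integrality to a cutset and, for ASP(LC), to the theory atoms. Janhunen (2023) and Eiter et al. (2025) use further Boolean variables on dependencies to obtain unique rankings. In our translations, answer sets correspond one-to-one to the feasible values of the integer variables, but the continuous auxiliary values need not be unique.

Rankooh and Janhunen (2024) improve the encoding of acyclicity using vertex elimination and feedback vertex sets. Stronger acyclicity constraints alone cannot replace integrality. In Example 1, weight $1/2$ on all six edges is the average of two acyclic orientations. It therefore satisfies every linear inequality that is valid for acyclic subgraphs.

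Bell et al. (1994) compute stable models with MIP and a separate stability test. A Boolean circuit with integral inputs can be evaluated by linear constraints on continuous gate variables (see Yannakakis 1991; Avis et al. 2019). For the unrolled fixpoint computation of a normal program, this gives size $O(|\mathrm{At}(P)|\cdot\|P\|)$.

Several of our ingredients have precedents. Jeroslow and Wang (1989) relate Horn derivations to linear programming. Schewe (2009) replaces maxima by sums on an exponential scale to reduce games to linear programs, and our potentials follow the same principle. The system (10) is in the style of the disjunctive formulations of Balas (1985). Cutsets are deletion backdoors to stratified programs in the sense of Fichte and Szeider (2015). The shared chains (7) and the counting constraints (9) are what allow exact truth values with both linear size and small coefficients.

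Lifschitz and Razborov (2006) show, under a complexity assumption, that normal programs have no equivalent polynomial-size propositional formulas over their own atoms. Theorem 4 concerns the linear form of the loop formulas, allows auxiliary variables, and is unconditional. It builds on the work of Göös et al. (2022), who showed that low-degree Sherali–Adams proofs need exponentially large coefficients to simulate resolution. Nonnegative factorizations of matrices shifted by a small $\varepsilon$, like the one in our proof, were linked to separation by linear programs by Hrubeš (2020).

## Conclusion

In a linear-size MIP translation of a non-disjunctive program, positive recursion needs no integer variables, even when it passes through weight constraints with nonnegative weights. It suffices to require integrality on a set of atoms meeting the cycles through negation. With one large coefficient per atom, the same potentials characterize the well-founded model of a program without integrity constraints.

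These results assume exact arithmetic. Potentials can fall below the tolerances of floating-point solvers, and we make no claim about practical running times. Theorem 4 shows that very small margins are unavoidable for compact relaxations that reject unfounded loops. It does not cover formulations that only have to be correct when all atoms are integral. We leave open whether such formulations can combine linear size, continuous auxiliary variables, and inverse polynomial tolerances, and whether Theorem 3 can be achieved at linear size with small coefficients.
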